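\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bk}{\mathbf k}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\CP}[1]{\textup{($\mathcal{CP}_{#1}$)}}
\newcommand{\Jc}{\widehat{\mathcal J}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Optimal therapies of limited duration\\ for a relaxed phase field model of tumor growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sprekels and Tr\"oltzsch used a convex sparsity term to encourage short drug treatments in a phase field tumor model with chemotaxis and two positive relaxation parameters. For the same model, with a positive Tikhonov weight, we constrain or penalize the duration of the treatment itself. This functional is not weakly lower semicontinuous. We prove that an optimal therapy nevertheless exists for all $L^2$ targets, provided that the doses are nonnegative and bounded and the drug efficacy has a positive derivative with respect to the tumor fraction. The same holds if the duration is replaced by the treated space-time volume. Assume in addition that treatment time has a positive price or multiplier, that the initial tumor fraction is in $H^3$ and the final target in $H^1$, and that the running target has one-sided limits in time. Then every locally optimal therapy of limited duration consists of finitely many cycles. For running targets of bounded quadratic variation we bound their number. Counterexamples show that existence can fail for doses of both signs, for constant efficacy, and for a constraint on the treated spatial volume.
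\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$. The support of a function $u\in L^2(Q)$ can be measured in three ways:
\[
D_T(u):=|\{t:u(\cdot,t)\ne0\}|,\qquad D_Q(u):=|\{u\ne0\}|,\qquad D_\Omega(u):=|\{x:u(x,\cdot)\ne0\}|.
\]
Given a price $\gamma\ge0$ and a budget $\tau>0$, we study the following problem.

\medskip\noindent
\CP{T}\quad Minimize $\mathcal J(\bu)+\gamma D_T(u_1)$, where $\bu=(u_1,u_2)$ and
\begin{gather*}
\mathcal J(\bu):=G(\bu)+\frac\nu2\int_Qu_1^2+K(u_2),\qquad
K(u_2):=\frac\nu2\int_Qu_2^2+\kappa\int_0^T\|u_2(t)\|_{L^2(\Omega)}\,dt,\\
G(\bu):=\frac{\beta_1}2\int_Q|\vp-\vp_Q|^2+\frac{\beta_2}2\int_\Omega|\vp(T)-\vp_\Omega|^2,
\end{gather*}
subject to the state system
\begin{align}
&\alpha\dt\mu+\dt\vp-\Delta\mu=(P\sigma-A-u_1)h(\vp)&&\text{in }Q,\label{s1}\\
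&\beta\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp+B(\sigma_s-\sigma)-E\sigma h(\vp)+u_2&&\text{in }Q,\label{s3}\\
&\partial_{\mathbf n}\mu=\partial_{\mathbf n}\vp=\partial_{\mathbf n}\sigma=0&&\text{on }\Gamma\times(0,T),\\
&(\mu,\vp,\sigma)(0)=(\mu_0,\vp_0,\sigma_0)&&\text{in }\Omega,\label{s5}
\end{align}
and to the constraints
\[
D_T(u_1)\le\tau,\qquad \bu\in\uad:=\{\bu\in L^\infty(Q)^2:\ 0\le u_1\le M,\ \ \underline u\le u_2\le\widehat u\}.
\]
The choice $\gamma=0$ gives a pure constraint on the duration, and $\tau>T$ gives a pure penalty. Replacing $D_T$ by $D_Q$ or $D_\Omega$ defines the problems \CP{Q} and \CP{\Omega}.

The system \eqref{s1}--\eqref{s5} derives from the model of Garcke, Lam, Sitka and Styles \cite{GLSS} and was analyzed in \cite{CSS}. Its unknowns are the chemical potential $\mu$, the tumor fraction $\vp$ and the nutrient concentration $\sigma$. The potential $F$ may be singular, as in
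\[
F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-kr^2,\qquad k>1.
\]
The control $u_2$ is a nutrient supply, and $u_1$ is a cytotoxic drug with efficacy $h(\vp)$. The usual choice for $F_{\log}$ is $h(r)=(1+r)/2$ on $[-1,1]$.

Sprekels and Tr\"oltzsch \cite{ST} stress that the drug should be given only briefly, since tumor cells develop resistance. They therefore penalize both controls in $L^1(0,T;L^2(\Omega))$, following the theory of directional sparsity \cite{HSW,CHW}, and characterize the times at which an optimal control vanishes. This convex term does not let one prescribe the duration of the treatment, and the characterization does not say whether the drug is given in finitely many cycles. They also note that their theorem admits negative doses, and that they expect, but cannot prove, that the support shrinks as the penalty grows. Nonnegative controls with an $L^1$ penalty were considered for a related model in \cite{GLS}. In \cite{GLR}, the time at which the treatment ends is optimized.

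Working with $D_T$ directly is difficult, because minimizing sequences may switch the drug on and off ever faster. For such $L^0$ problems, maximum principles and algorithms are available \cite{IK,W1,W2}, but the direct method does not give existence. The known remedies are to add a compactifying term, such as an $H^1$ norm of the control, or to assume that a level set of the unknown adjoint state is negligible. For finite-dimensional systems, normality plays the latter role \cite{NQN}. We need no such device. Under the assumptions (A1)--(A4) below, which include $\alpha,\beta,\nu>0$, we prove the following.
\begin{itemize}
\item If $h'>0$, then \CP{T} and \CP{Q} have solutions for all $L^2$ targets, all prices and all budgets (Theorems \ref{T:ex} and \ref{T:full}). For a pure penalty, the optimal duration decreases strictly with the price until it is zero (Corollary \ref{C:mono}).
\item Suppose also that $\vp_0\in H^3(\Omega)$, $\vp_\Omega\in H^1(\Omega)$, and that $\vp_Q$ has one-sided limits in time. Then every locally optimal control of \CP{T} whose multiplier $\lambda\ge\gamma$ is positive applies the drug on finitely many intervals. If $\vp_Q$ has bounded quadratic variation, there are at most $C(1+\lambda^{-3})$ of them (Theorem \ref{T:cycles}).
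\item Existence can fail for \CP{T} if negative doses are allowed or if $h$ is constant. It can fail for \CP{\Omega} even with nonnegative doses and $h'>0$ (Theorem \ref{T:non}).
\end{itemize}
Thus the medically necessary sign constraint is essential for solvability. Moreover, time and space, which are interchangeable in the convex theory of \cite{ST}, behave differently here.

The reason is a concavity of the cost with respect to the timing of the drug. Let $v$ be the dose profile selected by the maximum principle, and change the drug by $\eta(t)v$, where $\eta$ has mean zero and is supported in a short interval. We show that the nonlinear part of the change in $G$ is, to leading order,
\[
-\int_0^Tc(t)\Big(\int_0^t\eta\Big)^2dt,\qquad c=\frac1{\alpha\beta}\int_\Omega h'(\vp)h(\vp)\psi_1v^2,
\]
where $\psi_1$ is the first adjoint variable. A nonnegative dose is given only where $\psi_1>0$. Hence $c>0$ during treatment, whatever the targets are.

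The tools have classical origins. The sign of $c$ expresses a failure of Kelley's condition \cite{K}, and we compute it with Goh's transformation \cite{G}, which was applied to bilinear evolution equations in \cite{ABK}. Oscillating perturbations have been used to prove bang-bang properties, and hence the existence of optimal shapes, for scalar equations in \cite{MNP,M,MN}. Varying switching times is a standard method for ordinary differential equations \cite{AG}. For the one-dimensional linear heat equation with terminal observation, switching points are locally finite before the final time because the adjoint state is analytic \cite{TW}, and there can be infinitely many in total \cite{Ch}. Our count uses neither analyticity nor a nondegeneracy assumption. It does use $\alpha,\beta>0$, and we claim nothing for the unrelaxed model.

Section 2 contains the assumptions and an exact expansion of $G$. Section 3 establishes the concavity estimate and the optimality conditions. Section 4 treats \CP{T}, and Section 5 treats \CP{Q} and the counterexamples.

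\section{General setting and properties of the state system}

We put $H:=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, as well as $V:=H^1(\Omega)$ and $W_0:=\{y\in H^2(\Omega):\partial_{\mathbf n}y=0\}$. The operator $\Delta:V\to V^*$ is the Neumann Laplacian, $\Lambda:=I-\Delta$, and $\|y\|_*^2:=\langle y,\Lambda^{-1}y\rangle$. We also use
\begin{align*}
\mathcal Z&:=H^1(0,T;H)\cap L^2(0,T;W_0)\subset C([0,T];V),\\
\mathcal B&:=L^\infty(Q)\cap L^\infty(0,T;V)\cap W^{1,\infty}(0,T;H).
\end{align*}
The space $\mathcal B$ is stable under products and under composition with Lipschitz functions. The following assumptions hold throughout.
\begin{itemize}
\item[\bf(A1)] $F=F_1+F_2$, where $F_1:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, $F_1(0)=0$, and $F_1\in C^5(r_-,r_+)$ for some $-\infty\le r_-<0<r_+\le\infty$. Moreover, $F_2\in C^5(\mathbb R)$, $F_2'$ is Lipschitz, and $F'(r)\to\pm\infty$ as $r\to r_\pm$.
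\item[\bf(A2)] $h\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$, and $h>0$ on $(r_-,r_+)$.
\item[\bf(A3)] The constants satisfy $\alpha,\beta,\chi,\nu,M>0$, \ $P,A,B,E,\sigma_s,\beta_1,\beta_2,\kappa\ge0$, and $\underline u\le0\le\widehat u$.
\item[\bf(A4)] $\mu_0,\vp_0,\sigma_0\in W_0$ with $r_-<\min\vp_0\le\max\vp_0<r_+$, and $\vp_Q\in L^2(Q)$, $\vp_\Omega\in H$.
\end{itemize}
The next assumption is stated whenever it is needed.
\begin{itemize}
\item[\bf(H)] $h'>0$ on $(r_-,r_+)$.
\end{itemize}
In this section, controls range over the larger set $\mathcal U:=\{|u_1|\le M,\ \underline u\le u_2\le\widehat u\}$. Constants $C,C_i,c_i>0$ may depend on the data, but not on the control, on $\gamma$ or on $\tau$.

We take the following result from \cite[Thm.~2.1]{ST}, which is based on \cite[Thm.~2.2]{CSS}.

\begin{theorem}\label{T:state}
For every $\bu\in\mathcal U$, the system \eqref{s1}--\eqref{s5} has a unique solution with
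\[
\mu,\sigma\in\mathcal Z\cap C(\overline Q),\qquad \vp\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W_0)\cap C(\overline Q).
\]
Its norms in these spaces are bounded independently of $\bu$, and $\vp$ takes its values in a compact subinterval of $(r_-,r_+)$ that is independent of $\bu$.
\end{theorem}

If $\bu^n\to\bu$ weakly-star in $\mathcal U$, these bounds make the states relatively compact in $C([0,T];H)^3$. Every limit solves the system for $\bu$. Hence $G$ is sequentially weakly-star continuous on $\mathcal U$.

The adjoint system associated with $\bu$ is
\begin{align}
-\alpha\dt\psi_1-\Delta\psi_1&=\psi_2,\label{a1}\\
-\dt(\psi_1+\beta\psi_2)-\Delta(\psi_2-\chi\psi_3)&=\beta_1(\vp-\vp_Q)+(P\sigma-A-u_1)h'(\vp)\psi_1\notag\\
&\quad-F''(\vp)\psi_2-E\sigma h'(\vp)\psi_3,\label{a2}\\
-\dt\psi_3-\Delta\psi_3&=Ph(\vp)\psi_1+\chi\psi_2-(B+Eh(\vp))\psi_3,\label{a3}
\end{align}
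with homogeneous Neumann conditions, $\psi_1(T)=\psi_3(T)=0$ and $\beta\psi_2(T)=\beta_2(\vp(T)-\vp_\Omega)$. We need slightly more regularity than is stated in \cite[Thm.~2.8]{CSS}.

\begin{lemma}\label{L:adj}
The adjoint system has a unique weak solution. With bounds independent of $\bu\in\mathcal U$, it satisfies
\[
\psi_1\in C([0,T];W_0),\qquad \dt\psi_1,\psi_2\in H^1(0,T;V^*)\cap L^2(0,T;V),\qquad\psi_3\in\mathcal Z.
\]
In particular, $\psi_1\in\mathcal B\cap C(\overline Q)$.
\end{lemma}

\begin{proof}
Use \eqref{a1} to eliminate $\dt\psi_1$ from \eqref{a2}. The principal part is then triangular, and the lower order coefficients are bounded. If the first and third equations are given a large weight, the bilinear form satisfies G\aa rding's inequality on $V^3$. So there is a unique solution with components in $H^1(0,T;V^*)\cap L^2(0,T;V)$. Parabolic regularity gives $\psi_1,\psi_3\in\mathcal Z$.

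The function $z=\dt\psi_1$ solves $-\alpha\dt z-\Delta z=\dt\psi_2\in L^2(0,T;V^*)$ with $z(T)=-\psi_2(T)/\alpha\in H$, so it has the asserted regularity. Now \eqref{a1} gives $\Delta\psi_1\in C([0,T];H)$.
\end{proof}

We measure differences of states by
\[
[\xi,\zeta]:=\|\xi\|_{C([0,T];H)}+\|\xi\|_{L^2(0,T;V)}+\|\zeta\|_{L^2(Q)}.
\]

\begin{lemma}\label{L:weak}
Let $m,\xi,\zeta\in H^1(0,T;H)\cap L^2(0,T;V)$ vanish at $t=0$ and satisfy
\begin{align}
\alpha\dt m+\dt\xi-\Delta m&=f_1+r_1,\label{d1}\\
\beta\dt\xi-\Delta\xi-m&=f_2+r_2,\label{d2}\\
\dt\zeta-\Delta\zeta+\chi\Delta\xi&=f_3+r_3,\label{d3}
\end{align}
where $|r_i|\le L(|\xi|+|\zeta|)$ a.e.\ in $Q$. Then, with $C$ depending on $L$,
\[
\|m\|_{L^2(Q)}+[\xi,\zeta]\le C\int_0^T\big(\|f_1\|_*+\|f_2\|+\|f_3\|_*\big)\,dt.
\]
\end{lemma}

\begin{proof}
With $y:=\alpha m+\xi$, equation \eqref{d1} reads $\dt y-\alpha^{-1}\Delta(y-\xi)=f_1+r_1$. Test the three equations by $\Lambda^{-1}y$, $\xi$ and $\Lambda^{-1}\zeta$. For $z=y$ and $z=\zeta$ we have
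\[
\langle-\Delta z,\Lambda^{-1}z\rangle=\|z\|^2-\|z\|_*^2,\qquad|\langle\Delta\xi,\Lambda^{-1}z\rangle|\le\|\xi\|\,\|z\|.
\]
By Young's inequality, $N:=\|y\|_*^2+\beta\|\xi\|^2+\|\zeta\|_*^2$ therefore satisfies
\[
N'+\alpha^{-1}\|y\|^2+\|\nabla\xi\|^2+\|\zeta\|^2\le CN+C\big(\|f_1\|_*+\|f_2\|+\|f_3\|_*\big)N^{1/2}.
\]
Gronwall's lemma gives the assertion.
\end{proof}

Let $\bu,\bu+\bk\in\mathcal U$ have the states $(\mu,\vp,\sigma)$ and $(\tilde\mu,\tilde\vp,\tilde\sigma)=(\mu+m,\vp+\xi,\sigma+\zeta)$. By Theorem \ref{T:state}, the differences satisfy \eqref{d1}--\eqref{d3} with a uniform constant $L$ and
\begin{equation}\label{src}
f_1=-k_1h(\vp),\qquad f_2=0,\qquad f_3=k_2.
\end{equation}

\begin{lemma}\label{L:exp}
With the adjoint state of $\bu$, we have
\begin{gather}
G(\bu+\bk)-G(\bu)=\int_Q\big(\psi_3k_2-h(\vp)\psi_1k_1\big)+R(\bk),\label{exp}\\
R(\bk)=\frac{\beta_1}2\int_Q\xi^2+\frac{\beta_2}2\|\xi(T)\|^2-\int_Qh'(\vp)\psi_1k_1\xi+R_0,\label{rem}\\
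|R_0|\le C\int_Q\Big(|\psi_2|\xi^2+(|\psi_1|+|\psi_3|)(\xi^2+|\xi\zeta|)\Big).\label{R0}
\end{gather}
The constant in \eqref{R0} does not depend on the targets or on $\nu$. Consequently,
\begin{equation}\label{Rest}
\Big|R(\bk)+\int_Qh'(\vp)\psi_1k_1\xi\Big|\le C[\xi,\zeta]^2,\qquad|R(\bk)|\le C\|\bk\|_{L^1(0,T;H)}^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $h,h',F',F''$ for the values at $\vp$. The terms $r_i$ are
\begin{align*}
r_1&=Ph\zeta+(P\sigma-A-u_1)h'\xi-k_1h'\xi+n_1,\\
r_2&=\chi\zeta-F''\xi+n_2,\\
r_3&=-(B+Eh)\zeta-E\sigma h'\xi+n_3,
\end{align*}
where
\begin{align*}
n_1&=(P\tilde\sigma-A-u_1-k_1)\big(h(\tilde\vp)-h-h'\xi\big)+Ph'\xi\zeta,\\
n_2&=-\big(F'(\tilde\vp)-F'-F''\xi\big),\\
n_3&=-E\tilde\sigma\big(h(\tilde\vp)-h-h'\xi\big)-Eh'\xi\zeta.
\end{align*}
Test \eqref{d1}--\eqref{d3} by $\psi_1,\psi_2,\psi_3$, integrate by parts, and use the adjoint system. This gives
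\[
\beta_1\int_Q(\vp-\vp_Q)\xi+\beta_2\big(\vp(T)-\vp_\Omega,\xi(T)\big)=\int_Q\big(\psi_3k_2-h\psi_1k_1-h'\psi_1k_1\xi\big)+R_0
\]
with $R_0:=\sum_i\int_Q\psi_in_i$. Expanding the squares in $G$ yields \eqref{exp} and \eqref{rem}, and Taylor's formula yields \eqref{R0}.

The first estimate in \eqref{Rest} follows from $V\subset L^4(\Omega)$ and the bounds for $\psi_2$ in $L^\infty(0,T;H)$ and for $\psi_1,\psi_3$ in $L^\infty(0,T;V)$. The second then follows from Lemma \ref{L:weak} and the boundedness of $\psi_1$.
\end{proof}

\section{Necessary optimality conditions}

\subsection{Concavity with respect to the timing of the drug}

For $\bu\in\uad$, define
\[
p:=h(\vp)\psi_1,\qquad v:=\min\{M,\max\{0,p/\nu\}\},\qquad\Phi(t):=\int_\Omega\Big(pv-\frac\nu2v^2\Big)(x,t)\,dx.
\]
The dose $v$ maximizes $pw-\frac\nu2w^2$ over $w\in[0,M]$, so $\Phi(t)$ is the marginal benefit of treating at time $t$. We have $\Phi\ge0$ and $\Phi(T)=0$, and $\Phi(t)=0$ if and only if $v(\cdot,t)=0$. We also put
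\[
a:=h'(\vp)\psi_1v,\qquad b:=h(\vp)v,\qquad c(t):=\frac{(a(t),b(t))}{\alpha\beta}.
\]
The functions $p,v,a,b$ are continuous on $\overline Q$ and uniformly bounded in $\mathcal B$. Hence $\Phi$ and $c$ are uniformly Lipschitz.

Since $p$ is bounded, we have $v\ge p_+/C$. Under (H) it follows that $\alpha\beta c=\int_\Omega h'(\vp)pv^2\ge C^{-1}\int_\Omega p_+^3$. As $\Phi\le\|p_+\|^2/(2\nu)$, H\"older's inequality gives
\begin{equation}\label{cpos}
c\ge c_1\Phi^{3/2}\quad\text{on }[0,T],\qquad\text{if (H) holds.}
\end{equation}

\begin{lemma}\label{L:conc}
Let $\eta\in L^\infty(0,T)$ satisfy $\int_0^T\eta=0$ and $\bu+(\eta v,0)\in\uad$. Put $\Theta(t):=\int_0^t\eta$. Then
\[
\Big|R(\eta v,0)+\int_0^Tc\,\Theta^2\Big|\le C_0\|\Theta\|_{L^1(0,T)}\|\Theta\|_{L^2(0,T)}.
\]
\end{lemma}

\begin{proof}
We use Goh's substitution $\widehat m:=m+\Theta b/\alpha$. The triple $(\widehat m,\xi,\zeta)$ solves \eqref{d1}--\eqref{d3} with
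\[
f_1=\Theta\,(\dt b-\alpha^{-1}\Delta b),\qquad f_2=-\Theta b/\alpha,\qquad f_3=0.
\]
Since $b\in\mathcal B$, Lemma \ref{L:weak} gives $\|\widehat m\|_{L^2(Q)}+[\xi,\zeta]\le C\|\Theta\|_{L^1}$. By \eqref{d2},
\[
\dt\xi=-\frac{\Theta b}{\alpha\beta}+e,\qquad e:=\frac{\Delta\xi+\widehat m+r_2}\beta,\qquad\|e\|_{L^2(0,T;V^*)}\le C\|\Theta\|_{L^1}.
\]
As $\Theta(0)=\Theta(T)=0$, integration by parts yields
\[
-\int_Qh'(\vp)\psi_1\eta v\xi=\int_0^T\Theta\,\frac d{dt}(a,\xi)=-\int_0^Tc\,\Theta^2+\int_0^T\Theta\big((\dt a,\xi)+\langle e,a\rangle\big).
\]
The last integral is at most $C\|\Theta\|_{L^1}\|\Theta\|_{L^2}$ in absolute value, because $a\in\mathcal B$. Now apply \eqref{Rest}.
\end{proof}

\subsection{The convexified problem and the threshold rule}

Let $X$ be $(0,T)$, $Q$ or $\Omega$, according to the problem considered. Functions on $X$ are also regarded as functions on $Q$. A pair $(\theta,\bu)\in L^\infty(X)\times\uad$ is called \emph{feasible} if
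\[
0\le\theta\le1,\qquad\int_X\theta\le\tau,\qquad|u_1|\le M\theta.
\]
With the convention $0/0=0$, its cost is
\[
\Jc(\theta,\bu):=G(\bu)+\frac\nu2\int_Q\frac{u_1^2}\theta+K(u_2)+\gamma\int_X\theta.
\]
An admissible control, paired with the indicator function of the set measured by $D_T$, $D_Q$ or $D_\Omega$, is feasible, and $\Jc$ equals its original cost. Conversely, if $(\theta,\bu)$ is feasible and $\theta$ is an indicator function, then $\bu$ is admissible and its original cost is at most $\Jc(\theta,\bu)$.

The feasible set is convex and sequentially weakly-star compact. On it, $\Jc-G$ is convex and continuous in $L^2$, and $G$ is sequentially weakly-star continuous. Hence $\Jc$ has a minimizer.

We call $(\theta,\bu)$ an \emph{optimal pair} in either of two cases:
\begin{itemize}
\item[(a)] it minimizes $\Jc$;
\item[(b)] $\bu$ is locally optimal in $L^2(Q)^2$ for the original problem, and $\theta$ is the associated indicator function.
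\end{itemize}
In both cases, $\bu$ locally minimizes $\Jc(\theta,\cdot)$ on a convex set. By \eqref{exp} and \eqref{Rest}, it minimizes the convex functional obtained by linearizing $G$. Minimizing pointwise, we find
\begin{equation}\label{proj}
u_1=\theta v,\qquad u_2(t)=\operatorname*{argmin}_{w\in H,\ \underline u\le w\le\widehat u}\Big((\psi_3(t),w)+\frac\nu2\|w\|^2+\kappa\|w\|\Big).
\end{equation}
By strong convexity, $u_2(t)$ is a $\nu^{-1}$-Lipschitz function of $\psi_3(t)\in H$. So $u_2$ is uniformly bounded in $H^1(0,T;H)$.

Now let $X=(0,T)$. If $0\le\theta+\eta\le1$ and $\int_0^T(\theta+\eta)\le\tau$, then
\begin{equation}\label{incr}
\Jc\big(\theta+\eta,\bu+(\eta v,0)\big)-\Jc(\theta,\bu)=\int_0^T(\gamma-\Phi)\eta+R(\eta v,0).
\end{equation}
In case (a), this increment is always nonnegative. In case (b), it is nonnegative whenever $\theta+\eta$ is an indicator function and $\|\eta\|_{L^1}$ is small. This gives the following analogue of the maximum principles in \cite{IK,W2}.

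\begin{lemma}\label{L:thr}
Let $(\theta,\bu)$ be an optimal pair for $X=(0,T)$. Then there is a multiplier $\lambda\ge\gamma$, equal to $\gamma$ if $\int_0^T\theta<\tau$, such that
\begin{equation}\label{thr}
\theta=1\ \text{ a.e.\ on }\{\Phi>\lambda\},\qquad\theta=0\ \text{ a.e.\ on }\{\Phi<\lambda\}.
\end{equation}
\end{lemma}

\begin{proof}
We use the variations $\eta=-\theta1_S$, which remove mass, and $\eta=(1-\theta)1_S$, which add mass. By \eqref{Rest}, $|R(\eta v,0)|\le C\|\eta\|_{L^1}^2$.

Removing a small mass shows that $\Phi\ge\gamma$ a.e.\ on $\{\theta>0\}$. If $\int\theta<\tau$, adding a small mass shows that $\Phi\le\gamma$ a.e.\ on $\{\theta<1\}$, and we take $\lambda=\gamma$.

If $\int\theta=\tau$, let $\lambda$ be the essential infimum of $\Phi$ on $\{\theta>0\}$. Suppose that $\{\theta<1,\ \Phi>\lambda+2\delta\}$ has positive measure for some $\delta>0$. Add mass $\eps$ there, and remove mass $\eps$ from $\{\theta>0,\ \Phi<\lambda+\delta\}$. The increment \eqref{incr} is at most $-\delta\eps+C\eps^2$, which is impossible for small $\eps$.
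\end{proof}

\section{Therapies of limited duration}

\subsection{Existence}

\begin{theorem}\label{T:ex}
Suppose that {\rm(A1)--(A4)} and {\rm(H)} hold. Then \CP{T} has a solution for every $\gamma\ge0$ and $\tau>0$. Every minimizing sequence has a subsequence that converges strongly in $L^2(Q)^2$ to a solution.
\end{theorem}

\begin{proof}
Let $(\theta,\bu)$ minimize $\Jc$. Suppose that $S:=\{\eps\le\theta\le1-\eps,\ \Phi\ge\eps\}$ has positive measure for some $\eps>0$. By \eqref{thr}, $\Phi=\lambda$ a.e.\ on $S$. By \eqref{cpos} and the continuity of $c$, there is an interval $I$ with $|S\cap I|>0$ and $\inf_Ic>C_0|I|^{1/2}$.

Choose $\eta\ne0$ vanishing outside $S\cap I$, with $|\eta|\le\eps$ and $\int\eta=0$. The integral in \eqref{incr} is then zero. Since $\Theta$ vanishes outside $I$, Lemma \ref{L:conc} gives
\[
R(\eta v,0)\le-\big(\inf\nolimits_Ic-C_0|I|^{1/2}\big)\|\Theta\|_{L^2}^2<0.
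\]
This contradicts minimality.

Hence $\theta\in\{0,1\}$ at almost every time at which $v\ne0$. As $u_1=\theta v$, we have $\theta=1$ at almost every time at which $u_1\neq0$. Thus $D_T(u_1)\le\int\theta\le\tau$ and $\int_Qu_1^2/\theta=\int_Qu_1^2$. So $\bu$ is admissible, with cost at most $\min\Jc$, and it solves \CP{T}.

Now take a minimizing sequence $\bu^n$, with indicator functions $\theta^n$. A subsequence of $(\theta^n,\bu^n)$ converges weakly-star to a minimizer $(\theta,\bu)$ of $\Jc$. All terms of $\Jc$ are lower semicontinuous and their sum converges, so each term converges. By the first part, this means $\|u_i^n\|_{L^2(Q)}\to\|u_i\|_{L^2(Q)}$ for $i=1,2$. Hence the convergence is strong.
\end{proof}

The shrinking of the support that is expected in \cite{ST} for the convex penalty has the following counterpart.

\begin{corollary}\label{C:mono}
Let $\tau>T$ and $0\le\gamma<\gamma'$, and let $\bu,\bu'$ solve \CP{T} for the prices $\gamma,\gamma'$. Then $D_T(u_1')<D_T(u_1)$, unless $u_1=u_1'=0$.
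\end{corollary}

\begin{proof}
Adding the two optimality inequalities gives $D_T(u_1')\le D_T(u_1)$. If equality holds, then $\mathcal J(\bu)=\mathcal J(\bu')$, so $\bu$ is optimal for both prices. Then \eqref{thr} holds with $\lambda=\gamma$ and with $\lambda=\gamma'$. Hence the continuous function $\Phi$ takes no value in $(\gamma,\gamma')$. Since $\Phi(T)=0$, we get $\Phi<\gamma'$ everywhere, and so $u_1=0$.
\end{proof}

\subsection{The second derivative of the switching function}

We now add a regularity assumption.
\begin{itemize}
\item[\bf(R)] $\vp_0\in H^3(\Omega)$, $\beta_2\vp_\Omega\in V$, and $\vp_Q:[0,T]\to H$ has one-sided limits at every point.
\end{itemize}
For a real or $H$-valued function $f$, let $\osc_If$ be its essential oscillation on $I$. Its quadratic variation is
\[
\var_2f:=\sup\Big(\sum\nolimits_j(\osc_{I_j}f)^2\Big)^{1/2},
\]
where the supremum runs over finite families of disjoint open intervals in $(0,T)$. This seminorm is finite for functions of bounded variation and for $\frac12$-H\"older functions. If $\var_2f<\infty$, then $f$ has essential one-sided limits everywhere. Otherwise its oscillation would exceed a fixed positive number on infinitely many disjoint intervals.

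Let $\mathcal E:=L^2(0,T;H)\cap H^1(0,T;W_0^*)$. This space contains $\Delta z$ for every $z\in\mathcal Z$. Since $W_0\subset C(\overline\Omega)$, it also contains every $f\in L^2(Q)$ with $\dt f\in L^2(0,T;L^1(\Omega))$.

\begin{lemma}\label{L:var}
{\rm(i)} If $f\in\mathcal E$ and $z\in\mathcal B$, then the function $t\mapsto(f(t),z(t))$ has quadratic variation at most $C\|f\|_{\mathcal E}\|z\|_{\mathcal B}$.

{\rm(ii)} If $y\in H^2(0,T)$ and $l\in\mathbb R$, then $|y'|^21_{\{y>l\}}$ has total variation at most $C\|y'\|_{H^1(0,T)}^2$.
\end{lemma}

\begin{proof}
(i) Give $W_0^*$ the norm $\|\Lambda^{-1}\cdot\|$. Let $f_I$ be the mean of $f$ over an interval $I$, and put $e:=f-f_I$. We have
\[
\|e\|_*^2\le\|e\|_{W_0^*}\|e\|,\qquad\Big|\frac d{dt}\|e\|_*^2\Big|\le2\|\dt f\|_{W_0^*}\|e\|,\qquad\|e\|_{L^2(I;W_0^*)}\le|I|\,\|\dt f\|_{L^2(I;W_0^*)}.
\]
Bounding $\|e\|_*^2$ by its mean plus its variation, we obtain
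\[
\sup_I\|e\|_*^2\le3\|\dt f\|_{L^2(I;W_0^*)}\|f\|_{L^2(I;H)}.
\]
Moreover, $(f_I,z(\cdot))$ oscillates on $I$ by at most $|I|^{1/2}\|f\|_{L^2(I;H)}\|z\|_{\mathcal B}$. Therefore,
\[
\big(\osc_I(f,z)\big)^2\le C\|z\|_{\mathcal B}^2\int_I\big(\|f\|^2+\|\dt f\|_{W_0^*}^2\big).
\]
It remains to sum over disjoint intervals.

(ii) Put $w:=|y'|^2$. Each component $J$ of $\{y>l\}$ in $[0,T]$ contributes at most $\int_J|w'|$ plus the values of $w$ at those endpoints that do not belong to $J$. If $J$ contains neither $0$ nor $T$, then $w$ vanishes somewhere in $J$ by Rolle's theorem. The two endpoint values then add up to at most $\int_J|w'|$. Hence the total variation is at most $2\int_0^T|w'|+2\max w$.
\end{proof}

\begin{lemma}\label{L:second}
Suppose that {\rm(R)} holds, and let $(\theta,\bu)$ be an optimal pair for $X=(0,T)$. Then $\Phi'$ is absolutely continuous, and
\begin{equation}\label{ode}
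\Phi''=g-2c\,\theta\quad\text{a.e.\ in }(0,T),
\end{equation}
where $g$ has essential one-sided limits at every point of $[0,T]$. If $\var_2\vp_Q<\infty$, then $\var_2g\le C$.
\end{lemma}

\begin{proof}
All bounds in this proof are uniform in $(\theta,\bu)$.

The function $z=\dt\vp$ solves $\beta\dt z-\Delta z=\dt(\mu+\chi\sigma-F'(\vp))\in L^2(Q)$. Its initial value $\beta^{-1}(\Delta\vp_0-F'(\vp_0)+\mu_0+\chi\sigma_0)$ lies in $V$, so $\dt\vp\in\mathcal Z$. Since $\psi_2(T)\in V$, equation \eqref{a2} gives $\psi_2\in\mathcal Z$. The equation for $\dt\psi_1$ in the proof of Lemma \ref{L:adj} then gives $\dt\psi_1\in\mathcal Z$. In particular, $\dt\vp,\dt\psi_1\in L^\infty(0,T;L^6(\Omega))$. Hence $p\in H^2(0,T;H)$, with
\[
\dt^2p=h(\vp)\dt^2\psi_1+h'(\vp)\psi_1\dt^2\vp+e_0,\qquad e_0:=2h'(\vp)\dt\vp\,\dt\psi_1+h''(\vp)\psi_1|\dt\vp|^2.
\]
Differentiate \eqref{a1} and \eqref{s2} in time, and insert \eqref{a2}, \eqref{s1} and $u_1=\theta v$. This yields
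\[
\alpha\beta\,\dt^2\psi_1=-\theta a-\beta_1\vp_Q+e_1,\qquad\alpha\beta\,\dt^2\vp=-\theta b+e_2,
\]
where
\begin{align*}
e_1&:=\Delta(\psi_2-\chi\psi_3-\beta\dt\psi_1)+\dt\psi_1+\beta_1\vp+(P\sigma-A)h'(\vp)\psi_1\\
&\qquad-F''(\vp)\psi_2-E\sigma h'(\vp)\psi_3,\\
e_2&:=\Delta(\mu+\alpha\dt\vp)-(1+\alpha F''(\vp))\dt\vp+\alpha\chi\dt\sigma+(P\sigma-A)h(\vp).
\end{align*}
Replace $\dt\sigma$ by means of \eqref{s3}, and recall that $u_2\in H^1(0,T;H)$. Each term of $e_0,e_1,e_2$ is then either the Laplacian of an element of $\mathcal Z$, or an element of $L^2(Q)$ with time derivative in $L^2(0,T;L^1(\Omega))$. Thus $e_0,e_1,e_2\in\mathcal E$.

The function $p\mapsto\max_{0\le w\le M}(pw-\frac\nu2w^2)$ has derivative $v$. Hence $\Phi'=(v,\dt p)$ and $\Phi''=(\dt v,\dt p)+(v,\dt^2p)$. Since $\dt p=0$ a.e.\ on each level set of $p$, we obtain \eqref{ode} with
\[
g=\frac1\nu\int_\Omega|\dt p|^2\big(1_{\{p>0\}}-1_{\{p>\nu M\}}\big)+(e_0,v)+\frac{(e_1,b)+(e_2,a)}{\alpha\beta}-\frac{\beta_1}{\alpha\beta}(\vp_Q,b).
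\]
The first term has bounded variation: apply Lemma \ref{L:var}(ii) to $p(x,\cdot)$ and integrate in $x$. The terms containing $e_0,e_1,e_2$ have bounded quadratic variation by Lemma \ref{L:var}(i). Finally, $b$ is Lipschitz with values in $H$, and $\vp_Q$ is bounded in $H$ by (R). So the last term has one-sided limits, and its quadratic variation is at most $C(1+\var_2\vp_Q)$.
\end{proof}

\subsection{The number of treatment cycles}

\begin{theorem}\label{T:cycles}
Suppose that {\rm(A1)--(A4)}, {\rm(H)} and {\rm(R)} hold. Let $\bu$ be locally optimal in $L^2(Q)^2$ for \CP{T}, and suppose that its multiplier $\lambda$ from Lemma \ref{L:thr} is positive, as is always the case if $\gamma>0$. Then $\{t:u_1(\cdot,t)\ne0\}$ is, up to a null set, a union of finitely many intervals.

If also $\var_2\vp_Q<\infty$, the number of these intervals is at most $C(1+\lambda^{-3})$, where $C$ is independent of $\bu$, $\gamma$ and $\tau$.
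\end{theorem}

\begin{proof}
Let $\theta$ be the indicator function of the treatment set, and put $s:=\Phi-\lambda\in C^1[0,T]$. Let $\Sigma$ be the set of $t\in(0,T)$ such that every neighborhood of $t$ meets both $\{\theta=0\}$ and $\{\theta=1\}$ in positive measure. Then $\Sigma$ is closed in $(0,T)$, and $s=0$ on $\Sigma$ by \eqref{thr}. On an interval that does not meet $\Sigma$, the function $\theta$ is a.e.\ constant. So it suffices to count the points of $\Sigma$.

\medskip\noindent{\sc Step 1: Moving treatment between two switching points.} We claim that
\begin{equation}\label{stab}
|s'(t_1)|+|s'(t_2)|\ge2\int_{t_1}^{t_2}c-2C_0(t_2-t_1)^{3/2}\qquad\text{for all }t_1<t_2\text{ in }\Sigma.
\end{equation}
Let $U\subset(0,T)$ be an open interval around $t_1$. There are a point $t_1'\in U$ and sets $S_\eps\subset\{\theta=0\}$ of measure $\eps$, shrinking to $t_1'$ as $\eps\to0$, such that
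\[
\int_{S_\eps}|s|\le\tfrac12|s'(t_1')|\,\eps^2+o(\eps^2).
\]
Indeed, if $s<0$ somewhere in $U$, then a component of $\{s<0\}$ has an endpoint $t_1'\in U$. We take the interval of length $\eps$ in this component that is adjacent to $t_1'$. Otherwise, $s=0$ a.e.\ on the set $U\cap\{\theta=0\}$, which has positive measure. We then take subsets of it that shrink to one of its density points.

In the same way we find $t_2'$ near $t_2$ and sets $S_\eps'\subset\{\theta=1\}$. Put $\eta:=1_{S_\eps}-1_{S_\eps'}$. Then $\theta+\eta$ is an indicator function with the same integral as $\theta$, and $\Theta/\eps\to1_{(t_1',t_2')}$ boundedly a.e. For small $\eps$, local optimality, \eqref{incr}, \eqref{thr} and Lemma \ref{L:conc} give
\[
0\le\int_{S_\eps\cup S_\eps'}|s|-\int_0^Tc\,\Theta^2+C_0\|\Theta\|_{L^1}\|\Theta\|_{L^2}.
\]
Divide by $\eps^2$ and let $\eps\to0$. Then let $t_i'\to t_i$. This proves \eqref{stab}.

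\medskip\noindent{\sc Step 2: Frequent switching forces $g$ to oscillate.} Put $\omega:=c_1\lambda^{3/2}$. By \eqref{cpos}, $c\ge\omega$ on $\Sigma$. Since $c$ is uniformly $\frac12$-H\"older, we can choose $\delta=c_2\lambda^3$ such that $2C_0\delta^{1/2}\le\omega/4$ and $c\ge3\omega/4$ within distance $\delta$ of $\Sigma$. For $t_1<t_2$ in $\Sigma$ with $t_2-t_1\le\delta$, inequality \eqref{stab} gives
\begin{equation}\label{stab2}
|s'(t_1)|+|s'(t_2)|\ge\int_{t_1}^{t_2}\Big(2c-\frac\omega4\Big)\ge\frac{5\omega}4(t_2-t_1).
\end{equation}
We claim that, for every open interval $I\subset(0,T)$,
\begin{equation}\label{six}
|I|\le\delta\ \text{ and }\ \#(\Sigma\cap I)\ge6\quad\Longrightarrow\quad\osc_Ig\ge\omega.
\end{equation}
By \eqref{stab2}, $s'$ vanishes at no more than one point of $\Sigma\cap I$. So there is an open subinterval $I'$ that contains at least three points of $\Sigma$, and in which all points of $\Sigma$ are simple zeros of $s$. The closed set $\Sigma$ cannot accumulate in $I'$, so $I'$ contains three consecutive points of $\Sigma$. They bound one interval on which $\theta=1$ and one on which $\theta=0$.

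Let $(t_1,t_2)$ be the interval on which $\theta=1$. There $s\ge0$, and \eqref{ode} gives
\[
|s'(t_1)|+|s'(t_2)|=s'(t_1)-s'(t_2)=\int_{t_1}^{t_2}(2c-g).
\]
By \eqref{stab2}, the mean of $g$ over this interval is at most $\omega/4$.

On the other interval we have $s\le0$ and $s''=g$. So the sum of $|s'|$ at its endpoints equals the integral of $g$. By \eqref{stab2}, the mean of $g$ over this interval is at least $5\omega/4$. This proves \eqref{six}.

\medskip\noindent{\sc Step 3: Counting.} Since $g$ has one-sided limits, finitely many points divide $[0,T]$ into open intervals of length at most $\delta$ on which $\osc g<\omega$. By \eqref{six}, each of them contains at most five points of $\Sigma$. Hence $\Sigma$ is finite.

If $\#\Sigma\ge6n$, there are $n$ disjoint open intervals that each contain six points of $\Sigma$. Each of them is longer than $\delta$ or satisfies $\osc g\ge\omega$. If $\var_2\vp_Q<\infty$, Lemma \ref{L:second} therefore gives
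\[
n\le T/\delta+(\var_2g)^2/\omega^2\le C\lambda^{-3}.\qedhere
\]
\end{proof}

\begin{remark}
The theorem does not cover $\lambda=0$. In that case $\gamma=0$, and \eqref{proj} and \eqref{thr} give $u_1=v$. So $\bu$ satisfies the first-order conditions of the problem with no restriction on the duration.

For short therapies with the drug alone, this does not happen unless the zero control is stationary. Indeed, let $\underline u=\widehat u=0$, and suppose that the function $\Phi^0$ belonging to $\bu=0$ is not identically zero. As $\tau\to0$, admissible controls tend to zero in $L^2(Q)^2$. The uniform bounds and uniqueness in Section 2 then imply that $\Phi\to\Phi^0$ uniformly. Since $|\{\Phi>\lambda\}|\le\tau$, we obtain $\lambda\ge\frac12\max\Phi^0$ for all small $\tau$.
\end{remark}

\section{Full sparsity, spatial sparsity, and the role of the signs}

\subsection{The treated space-time volume}

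\begin{theorem}\label{T:full}
Suppose that {\rm(A1)--(A4)} and {\rm(H)} hold. Then \CP{Q} has a solution for every $\gamma\ge0$ and $\tau>0$.
\end{theorem}

\begin{proof}
Let $(\theta,\bu)$ minimize $\Jc$ for $X=Q$, so that $u_1=\theta v$. As in Theorem \ref{T:ex}, it suffices to show that $S:=\{\eps\le\theta\le1-\eps,\ v\ge\eps\}$ is a null set for every $\eps>0$. If it is not, some $(x_0,t_0)\in S$ is a density point of $S$ for the cylinders $Q_r:=B_r(x_0)\times(t_0-r^2,t_0+r^2)$. This means that $|Q_r\setminus S|=o(r^5)$.

Choose a two-dimensional subspace $Y$ of $C_c^\infty(B_1(0)\times(-1,1))$ on which
\[
q(y):=\iint\big(|\Delta y|^2-\alpha\beta|\dt y|^2\big)
\]
is negative definite. Two functions with disjoint supports that oscillate rapidly in time span such a space. For $y\in Y$ with $\|y\|_{C^4}=\delta$, put
\[
\xi^0:=r^4y\Big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\Big),\qquad m^0:=(\beta\dt-\Delta)\xi^0,\qquad k^0:=(\alpha\dt-\Delta)m^0.
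\]
Then $|k^0|\le C\delta$ and $\int_Qk^0\xi^0=r^9q(y)$. Let $\eta:=-k^0/b$ on $S$ and $\eta:=0$ elsewhere. Fix $\delta$ so small that $|\eta|\le\eps$. Since $\dim Y=2$, for each $r$ we can choose $y$ such that $\int_Q\eta=0$. The estimates below are uniform in $y$.

Let $(m,\xi,\zeta)$ be the state difference for $\bk=(\eta v,0)$. The triple $(m-m^0,\xi-\xi^0,\zeta)$ satisfies the hypotheses of Lemma \ref{L:weak} with sources that vanish outside $Q_r$ and obey
\[
|f_1|\le C\big(1_{Q_r\setminus S}+r^2\big),\qquad|f_2|+|f_3|\le Cr^2.
\]
Since $L^{6/5}(\Omega)\subset V^*$, we have
\[
\|1_{Q_r\setminus S}\|_{L^1(0,T;V^*)}\le Cr^{1/3}|Q_r\setminus S|^{5/6}=o(r^{9/2}).
\]
The other sources, and also $[\xi^0,0]$, are $O(r^{11/2})$. Hence
\[
\|m-m^0\|_{L^2(Q)}+[\xi,\zeta]=o(r^{9/2}).
\]
By \eqref{d2}, $\xi-\xi^0$ solves a heat equation whose right-hand side is $o(r^{9/2})$ in $L^2(Q)$, and it vanishes up to the time $t_0-r^2$. Duhamel's formula on an interval of length $2r^2$ gives $\|\xi-\xi^0\|_{L^2(Q_r)}=o(r^{13/2})$. Since $\|k_1\|_{L^2(Q)}=O(r^{5/2})$, estimate \eqref{Rest} yields
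\[
R(\bk)=\int_S\frac{h'(\vp)\psi_1}{h(\vp)}\,k^0\xi^0+o(r^9)=\frac{h'(\vp)\psi_1}{h(\vp)}(x_0,t_0)\,r^9q(y)+o(r^9).
\]
Here $\psi_1(x_0,t_0)>0$, because $v(x_0,t_0)>0$. So $R(\bk)<0$ for small $r$, and replacing $y$ by $-y$ gives $R(-\bk)<0$. As in \eqref{incr}, the rest of the increment of $\Jc$ is linear in $\eta$. One of the two signs therefore lowers $\Jc$, which is a contradiction.
\end{proof}

\subsection{Problems without solutions}

\begin{theorem}\label{T:non}
Suppose that {\rm(A1)--(A4)} hold, with constant initial data and with $\beta_1=1$ and $\beta_2=\gamma=\underline u=\widehat u=0$. Consider one of the following problems:
\begin{itemize}
\item[\rm(i)] \CP{\Omega}, where {\rm(H)} holds;
\item[\rm(ii)] \CP{T}, where $h'\le0$ on $(r_-,r_+)$, for instance $h\equiv1$;
\item[\rm(iii)] \CP{T}, where {\rm(H)} holds but $0\le u_1\le M$ is replaced by $|u_1|\le M$.
\end{itemize}
Then there is a budget $\tau>0$ with the following property. For every sufficiently small $\nu>0$, there is a continuous target $\vp_Q$, independent of $x$, for which the problem has no solution.
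\end{theorem}

\begin{proof}
In this proof, constants do not depend on $\nu$, and $\|\cdot\|_Q$ is the norm of $L^2(Q)$.

\medskip\noindent{\sc Step 1: The data.} Choose $\bar v\in C_c^\infty(0,T)$ with $|\bar v|\le M$ and $|\bar v|=M$ on some open interval $I$. Let $\bar v\ge0$ in cases (i) and (ii), and $\bar v\le0$ in case (iii). In case (i), put $\bar\theta\equiv\frac12$ on $X=\Omega$. In the other cases, choose $0\ne\bar\theta\in C_c^\infty(I)$ with $0\le\bar\theta\le\frac12$. Put $\tau:=\int_X\bar\theta$ and $\bar\bu:=(\bar\theta\bar v,0)$.

By uniqueness, the state of $\bar\bu$ solves the corresponding ordinary differential equations. So it is independent of $x$ and of class $C^3$. Write $\bar h:=h(\bar\vp)$. Put $\psi_1:=\nu\bar v/\bar h$ and $\psi_2:=-\alpha\psi_1'$. Let $\psi_3$ solve \eqref{a3} with $\psi_3(T)=0$, and define $\vp_Q$ by \eqref{a2}. Then $\vp_Q$ is continuous, $(\psi_1,\psi_2,\psi_3)$ is the adjoint state of $\bar\bu$, and $|\psi_i|\le C\nu$.

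\medskip\noindent{\sc Step 2: Expansion of the cost.} Let $(\theta,\bu)$ be feasible, where $\uad$ is replaced by $\mathcal U$ in case (iii). Put $z:=\theta-\bar\theta$ and $w:=u_1-\theta\bar v$, so that $k_1=z\bar v+w$. Let $(m,\xi,\zeta)$ be the difference of the states. Testing \eqref{d3} by $\Lambda^{-1}\zeta$ gives $\|\zeta\|_Q\le C\|\xi\|_Q$, and hence $\|r_i\|_Q\le C\|\xi\|_Q$. By \eqref{exp},
\[
\Jc(\theta,\bu)-\Jc(\bar\theta,\bar\bu)=R(\bk)+\frac\nu2\int_Q\frac{w^2}\theta+\frac\nu2\int_Q(\bar\theta-\theta)\bar v^2.
\]
The last integral is nonnegative, because $\int_X\theta\le\int_X\bar\theta$ and, in cases (ii) and (iii), $\bar v^2$ is maximal on the support of $\bar\theta$. Put $\rho:=h'(\bar\vp)\bar v/\bar h\in C_c^2(0,T)$. From \eqref{rem} and \eqref{R0} we get
\[
R(\bk)\ge\Big(\frac12-C\nu\Big)\|\xi\|_Q^2-C\nu\|\xi\|_Q\|w\|_Q+\nu\,\mathcal I,\qquad\mathcal I:=-\int_Q\rho\bar vz\xi.
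\]
We claim that
\begin{equation}\label{cross}
\mathcal I\ge-C\|\xi\|_Q\big(\|\xi\|_Q+\|w\|_Q\big).
\end{equation}

\medskip\noindent{\sc Step 3: Proof of \eqref{cross} in cases (ii) and (iii).} Here $z$ depends only on $t$, and $f:=\rho/\bar h\le0$. Denote integrals over $\Omega$ by a subscript $\circ$. From \eqref{d1}, \eqref{d2} and \eqref{src} we obtain
\[
-|\Omega|\bar h\bar vz=\alpha m_\circ'+\xi_\circ'+\bar hw_\circ-r_{1\circ},\qquad m_\circ=\beta\xi_\circ'-r_{2\circ}.
\]
Multiply the first identity by $f\xi_\circ$, integrate by parts, and insert the second. This gives
\begin{align*}
|\Omega|\,\mathcal I={}&-\alpha\int_0^Tf\big(\beta|\xi_\circ'|^2-\xi_\circ'r_{2\circ}\big)+\frac12\int_0^T(\alpha\beta f''-f')\xi_\circ^2\\
&+\int_0^T\xi_\circ\big(\alpha f'r_{2\circ}+f\bar hw_\circ-fr_{1\circ}\big).
\end{align*}
Since $f\le0$, the first term is at least $-C\|r_2\|_Q^2$. So \eqref{cross} follows.

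\medskip\noindent{\sc Step 4: Proof of \eqref{cross} in case (i).} Here $z$ depends only on $x$. Put $f:=\rho\bar v\ge0$ and $y:=\int_0^Tf\xi\,dt\in W_0$. Then $\mathcal I=-(z,y)$ and $\|y\|\le C\|\xi\|_Q$. Moreover, $d:=\int_0^Tf\bar h\bar v>0$ by (H). Testing \eqref{d1} by $f(t)y(x)$ gives
\[
d\,\mathcal I=-\int_0^T\big(f(m,\Delta y)+\alpha f'(m,y)+f'(\xi,y)\big)+\int_0^Tf\,(\bar hw-r_1,y).
\]
Insert $m=\beta\dt\xi-\Delta\xi-r_2$. The part $-\Delta\xi$ in the first term produces $\|\Delta y\|^2$. In all other terms, move the derivatives from $\xi$ onto $f$, $f'$ or $y$. We obtain
\[
d\,\mathcal I\ge\|\Delta y\|^2-C\|\xi\|_Q\|\Delta y\|-C\|\xi\|_Q\big(\|\xi\|_Q+\|w\|_Q\big),
\]
and Young's inequality gives \eqref{cross}.

\medskip\noindent{\sc Step 5: Conclusion.} Since $w^2/\theta\ge w^2$, Steps 2--4 show that, for small $\nu$,
\[
\Jc(\theta,\bu)-\Jc(\bar\theta,\bar\bu)\ge\frac14\|\xi\|_Q^2+\frac\nu4\|w\|_Q^2.
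\]
Suppose that the right-hand side vanishes. Then $\zeta=0$, so $m=0$ by \eqref{d2} and $k_1=0$ by \eqref{d1}. Thus $(\theta-\bar\theta)\bar v=0$, which is impossible if $\theta$ is an indicator function. Every admissible control therefore costs strictly more than $\Jc(\bar\theta,\bar\bu)$.

On the other hand, there are indicator functions $\theta^n$ on $X$ with integral $\tau$ that converge weakly-star to $\bar\theta$. The controls $(\theta^n\bar v,0)$ are admissible, and their costs tend to $\Jc(\bar\theta,\bar\bu)$. So the infimum is not attained.
\end{proof}

\end{document}
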